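# The approximate Kraus rank of a quantum channel and its single-letter rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Kraus operators are needed to reproduce all outputs of a given finite-dimensional quantum channel up to a small trace-norm error. There are two obvious obstructions to compression: the channel may send a pure state to a very mixed one, or it may squeeze a large subspace into a small one. We prove that there are no others. Suitably smoothed, these two quantities determine the approximate Kraus rank of every channel, up to a factor depending only on the error and a quadratic change of the smoothing parameter. Both losses are necessary, except possibly for a factor polylogarithmic in the inverse error. We then obtain a single-letter formula, with strong converse, for the rate of environment qubits needed to approximate many copies of a channel, a problem posed by Lancien and Winter. Their conjectured entropic expression is correct after regularization, and the regularization cannot be dropped. Both theorems extend to reference systems of any prescribed dimension.

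## 1 Introduction

Every quantum channel, that is, every completely positive and trace preserving (CPTP) map $\mathcal N:\mathcal L(A)\to\mathcal L(B)$, can be written as
$$\mathcal N(X)=\operatorname{Tr}_E(VXV^\dagger)$$
for an isometry $V:A\to B\otimes E$. The smallest possible dimension of the environment $E$ is the Kraus rank of $\mathcal N$. It can be as large as $|A||B|$.

Lancien and Winter [LW] showed that a much smaller environment suffices if the outputs need only be reproduced approximately. Their bound, of order $d\log d$ with $d=\max(|A|,|B|)$, is a worst-case bound. They left open how far a *given* channel can be compressed, both for a single use and asymptotically for many uses. We answer these two questions here.

All Hilbert spaces are finite dimensional, and $|H|$ is the dimension of $H$. We write $\|\cdot\|_p$ for Schatten norms, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values, and $P^\perp=I-P$ for a projector $P$. The function $\log$ is in base 2, and $S$ is the von Neumann entropy. The letters $C,c$ denote positive universal constants, which may change from line to line. The complementary channel is $\mathcal N^c(X)=\operatorname{Tr}_B(VXV^\dagger)$, and $\mathcal I_s$ is the identity map on $\mathcal L(\mathbf C^s)$.

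For any operator $W:A\to B\otimes E$ we set $\mathcal N_W(X)=\operatorname{Tr}_E(WXW^\dagger)$. We identify $Wx$ with its $|B|\times|E|$ matrix of coefficients $M_x$, so that
$$\mathcal N_W(|x\rangle\langle x|)=M_xM_x^\dagger,\qquad \langle Wx|(X\otimes Y)|Wx\rangle=\operatorname{Tr}(M_x^\dagger XM_xY^T).$$

Section 2 gives the definitions and describes earlier work. The main results are stated in Section 3 and proved in Section 4. Section 5 contains applications, and Section 6 lists some remaining questions.

## 2 Approximate Kraus rank: definitions and known facts

For a Hermiticity-preserving map $\mathcal E$, let $\|\mathcal E\|_{1\to1}$ be the maximum of $\|\mathcal E(\rho)\|_1$ over states $\rho$. It is attained on pure states. For $0<\varepsilon<2$ and $s\in\mathbf N$, define $\hat r_s(\mathcal N,\varepsilon)$ as the least Kraus rank of a CPTP map $\widehat{\mathcal N}$ such that
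$$\big\|(\widehat{\mathcal N}-\mathcal N)\otimes\mathcal I_s\big\|_{1\to1}\le\varepsilon .$$
The main case is $s=1$, where we write $\hat r(\mathcal N,\varepsilon)$. For $s\ge|A|$ the error is the diamond norm.

Hayden, Leung, Shor and Winter [HLSW] compressed the fully randomizing channel on $\mathbf C^d$ to $O(d\log d/\varepsilon^2)$ Kraus operators, and Aubrun [Au] removed the logarithm. For a general channel, it is proved in [LW] that
$$\hat r(\mathcal N,\varepsilon)\le Cd\log(2d/\varepsilon)/\varepsilon^2,\qquad d=\max(|A|,|B|).$$
Sharper results are known for channels that forget their input. They come from the study of highly entangled subspaces [HLW] and, with bounded references, of quantum identification and alpha-bits [HW, HP]. Other models of implementation with a small ancilla have been studied recently, with postselection [KK] or with a closed bath used sequentially [Do].

For the channel-dependent problem, Lancien and Winter introduced
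$$D(\mathcal N)=\max_\rho\big|S(\rho)-S(\mathcal N(\rho))\big|,\qquad R(\mathcal N)=\sup_{\varepsilon>0}\limsup_{n\to\infty}\frac1n\log\hat r(\mathcal N^{\otimes n},\varepsilon).$$
They proved that $R(\mathcal N)\ge D(\mathcal N)$, suggested that $\log\hat r\simeq D$ might hold in general, and asked for the value of $R(\mathcal N)$.

Two known quantities will enter the answer. The first is the asymptotic entanglement of assistance of a state on $B\otimes E$, which equals $\min\{S(B),S(E)\}$ by [SVW]. The second is $\max_\rho[S(\rho)-S(\mathcal N(\rho))]$, the thermodynamic capacity of $\mathcal N$ for trivial Hamiltonians [FBB].

## 3 Statement of the main results

A channel of Kraus rank $k$ sends pure states to states of rank at most $k$, and it satisfies $\mathcal N(I)\le kI$. We use robust versions of these two constraints. Let $0<\delta<1$.

- $a(\mathcal N,\delta)$ is the least integer $r\ge1$ such that, for every pure state $\psi$, the $r$ largest eigenvalues of $\mathcal N(\psi)$ sum to at least $1-\delta$.
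- $b(\mathcal N,\delta)$ is the least integer $r\ge1$ such that, for all projectors $P$ on $A$ and $Q$ on $B$,
$$\operatorname{Tr}\big(Q\,\mathcal N(P)\big)\le\delta\operatorname{Tr}P+r\operatorname{Tr}Q .$$

Thus $a$ measures how much mixedness the channel creates, and $b$ how much it erases. Set
$$\kappa_s(\mathcal N,\delta)=\max\{a(\mathcal N\otimes\mathcal I_s,\delta),\,b(\mathcal N,\delta)\},\qquad \kappa=\kappa_1 .$$

**Theorem 3.1.** *For every CPTP map $\mathcal N$, every $s\in\mathbf N$ and every $0<\varepsilon<1$,*
$$\kappa_s(\mathcal N,\varepsilon/2)\ \le\ \hat r_s(\mathcal N,\varepsilon)\ \le\ C\,\frac{\log^2(2/\varepsilon)}{\varepsilon^2}\ \kappa_s(\mathcal N,c\varepsilon^2).$$
*The first inequality holds for all $0<\varepsilon<2$.*

**Remark 3.2.** Without any smoothing, this gives
$$\hat r(\mathcal N,\varepsilon)\le C\varepsilon^{-2}\log^2(2/\varepsilon)\,\max\{|B|,\|\mathcal N(I)\|_\infty\}.\tag{1}$$
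The input dimension has been replaced by $\|\mathcal N(I)\|_\infty$, which lies between $|A|/|B|$ and $|A|$. For example, at fixed error, every channel from dimension $d^2$ to dimension $d$ that maps the maximally mixed state to the maximally mixed state can be compressed to $O(d)$ Kraus operators. The bound of [LW] is $O(d^2\log d)$ in this case.

The prefactor in Theorem 3.1 is optimal up to $\log^2(2/\varepsilon)$, and the smoothing parameter $c\varepsilon^2$ is optimal up to the constant.

**Proposition 3.3.** *Let $0<\varepsilon<1/2$ and $d\ge1/\varepsilon$.*

1. *There is a channel $\mathcal N$ with $\kappa(\mathcal N,\delta)\le d$ for all $\delta$, and $\hat r(\mathcal N,\varepsilon)\ge d/(5\varepsilon^2)$.*
2. *There is a channel $\mathcal N$ with $\kappa(\mathcal N,4\varepsilon^2)\le2d$ and $\hat r(\mathcal N,\varepsilon)\ge\varepsilon^2d^2/4$.*

Our second theorem determines the rate. For $q\ge0$, define
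$$R_q(\mathcal N)=\max\Big\{\max_\rho\,\min\big\{S(\mathcal N(\rho))+q,\ S(\mathcal N^c(\rho))\big\},\ \ \max_\rho\big[S(\rho)-S(\mathcal N(\rho))\big]\Big\}.\tag{2}$$
Each inner problem maximizes a concave function over the input states of a single channel use.

**Theorem 3.4.** *Let $\mathcal N$ be a CPTP map, let $q\ge0$, and put $s_n=\lceil2^{qn}\rceil$. For every $0<\varepsilon<2$,*
$$\lim_{n\to\infty}\frac1n\log\hat r_{s_n}(\mathcal N^{\otimes n},\varepsilon)=R_q(\mathcal N).$$
*In particular, $R(\mathcal N)=R_0(\mathcal N)$.*

The range $0<\varepsilon<2$ gives a strong converse: below this rate, the error tends to its largest possible value. For $q\ge\log|A|$, the Araki–Lieb inequality reduces (2) to the maximal entropy exchange $\max_\rho S(\mathcal N^c(\rho))$. The formula therefore interpolates between the $(1\to1)$-norm and the diamond norm.

The proofs have two parts. We first prove a version of (1) by repeatedly halving the environment with a random projection. A net over all inputs would be too large here, so we control each dyadic block of singular values of the error with a net of its own scale. We then show that a channel with $\kappa\le r$ is close, in diamond norm, to a sum of two completely positive maps. One already has Kraus rank $O(r)$. The other has output dimension $O(r)$ and sends $I$ below $O(r)I$, so the first part applies to it.

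## 4 Proofs of the main results

### 4.1 Compressing a map with small output and bounded erasure

We use Gaussian concentration, volumetric bounds on nets, and the following two standard results.

**Theorem 4.1** (Dual Sudakov inequality [PT]). *Let $\nu$ be a seminorm on a Euclidean space and let $g$ be a standard Gaussian vector. For every $\eta>0$, the Euclidean unit ball can be covered by at most $\exp\big(C(\mathbf E\nu(g))^2/\eta^2\big)$ $\nu$-balls of radius $\eta$.*

**Theorem 4.2** (Concentration on the unitary group, see [MM]). *Let $G$ be a Haar-distributed $m\times m$ unitary, and let $f$ be $L$-Lipschitz for $\|\cdot\|_2$. Then $\mathbf P(f(G)>\mathbf Ef(G)+u)\le e^{-cmu^2/L^2}$ for all $u>0$.*

In this subsection we consider operators $W:A\to B\otimes E$ such that, for some integer $r\ge1$,
$$\|W\|_\infty\le1,\qquad |B|\le r,\qquad \mathcal N_W(I)\le rI.\tag{3}$$

**Proposition 4.3.** *Assume (3), and let $0<\varepsilon<1$. There exist $k\le Cr\varepsilon^{-2}\log^2(2/\varepsilon)$ and a linear map $L:E\to\mathbf C^k$ such that*
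$$\|\mathcal N_{(I\otimes L)W}-\mathcal N_W\|_{1\to1}\le\varepsilon .$$

We first construct the nets. Put $\nu(x)=\|M_x\|_\infty$, so that $\nu(x)\le\|x\|$. The next lemma is an instance of Talagrand's chaining theorem for 2-convex bodies [Ta]. We include a proof by van Handel's interpolation method [vH].

**Lemma 4.4.** *Assume (3). There are finite sets $T_0\subset T_1\subset\cdots\subset A$ with $|T_j|\le\exp(Cr2^j)$ such that, for every unit vector $x$,*
$$\sum_{j\ge0}2^j\min_{y\in T_j}\nu(x-y)^2\le C .$$

*Proof.* Let $g$ be a standard complex Gaussian vector in $A$. For a unit vector $y\in B$, the function $g\mapsto\|M_g^\dagger y\|$ is 1-Lipschitz, and its second moment is $\langle y|\mathcal N_W(I)|y\rangle\le r$. Gaussian concentration over a $1/2$-net of at most $5^{2r}$ vectors $y$ gives $\mathbf E\nu(g)\le C\sqrt r$. By Theorem 4.1,
$$\text{a Euclidean ball of radius }u\text{ is covered by }\exp(Cru^2/\eta^2)\ \nu\text{-balls of radius }\eta.\tag{4}$$

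For a unit vector $x$ and $j\ge-1$, let
$$F_j(x)=\min_p\big\{\|p\|^2+2^j\nu(x-p)^2\big\}.$$
Let $p_j(x)$ be the minimizer, and put $e_j(x)=\nu(x-p_j(x))$. We have $0\le F_j\le1$ and $F_j\ge F_{j-1}+2^{j-1}e_j^2$. Hence $e_j\le1$ for $j\ge0$, and
$$\sum_{j\ge0}2^je_j(x)^2\le2.\tag{5}$$
By strong convexity, every $p$ satisfies
$$\|p\|^2+2^j\nu(x-p)^2\ge F_j(x)+\|p-p_j(x)\|^2.$$
Apply this with $p=p_j(x')$, and add the same inequality with $x$ and $x'$ exchanged. This gives
$$2\|p_j(x)-p_j(x')\|^2\le2^j\big[\nu(x-p_j(x'))^2+\nu(x'-p_j(x))^2\big].\tag{6}$$

We now define maps $\pi_j$ on the unit sphere, each with finite range, such that $u_j(x)=\nu(x-\pi_j(x))\le4$. Start with $\pi_0=0$. Given $\pi_j$, let $h_j(x)$ be the least positive multiple of $2^{-j}$ that is at least $\max\{u_j(x),e_j(x)\}$. It takes at most $2^{j+2}$ values.

Partition the sphere according to the value of $(\pi_j(x),h_j(x))$. Two points of a class with $h_j=h$ satisfy $\nu(x-x')\le2h$. By (6), the image of this class under $p_j$ has Euclidean diameter at most $3\cdot2^{j/2}h$. By (4), this image is covered by $\exp(Cr2^j)$ $\nu$-balls of radius $h/2$. Let $\pi_{j+1}(x)$ be the center of one such ball containing $p_j(x)$. Then
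$$u_{j+1}\le e_j+\tfrac12h_j\le\tfrac12u_j+\tfrac32e_j+2^{-j-1}\le4 .$$

Multiply this recursion by $2^{(j+1)/2}$. Since $\sqrt2/2<1$, the triangle inequality in $\ell_2$ and (5) give $\sum_j2^ju_j^2\le C$. At step $j$, the size of the range is multiplied by at most $2^{j+2}\exp(Cr2^j)$. It remains to take for $T_j$ the union of the ranges of $\pi_0,\dots,\pi_j$. ∎

**Lemma 4.5.** *Assume (3), with $m=|E|$ even and $m\ge r$. Put*
$$\theta(m)=C\sqrt{r/m}\,\log(2m/r).$$
*There is a projector $P$ on $E$ of rank $m/2$ such that $W'=\sqrt2\,(I\otimes P^T)W$ satisfies*
$$\|\mathcal N_{W'}-\mathcal N_W\|_{1\to1}\le\theta(m),\qquad \mathcal N_{W'}(I)\le(1+\theta(m))\,rI .$$

*Proof.* Choose $P$ uniformly at random and put $U=2P-I$. Then
$$(\mathcal N_{W'}-\mathcal N_W)(|x\rangle\langle x|)=M_xUM_x^\dagger .$$
We have $\mathbf EU=0$, and $U$ is a 2-Lipschitz function of a Haar unitary. So Theorem 4.2 applies to Lipschitz functions of $U$. Write $\|X\|_{(t)}=\sum_{i\le t}\sigma_i(X)$ for the Ky Fan norms, and set
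$$w_i=\min\{\sqrt{r/m},\,2^{-i/2}\}\quad(i\ge0),\qquad\text{so that}\quad\sum_{i\ge0}w_i\le C\sqrt{r/m}\,\log(2m/r).$$

*Step 1: a good event.* Let $\Pi$ be a fixed projector on $E$ of rank at most $2r$. For a unit vector $v$, the function $\langle v|U|v\rangle$ is centered and 1-Lipschitz in $U$. A $1/4$-net in the range of $\Pi$ therefore gives $\mathbf E\|\Pi U\Pi\|_\infty\le C\sqrt{r/m}$.

Consequently $\|\Pi U\Pi\|_{(t)}$ has mean at most $Ct\sqrt{r/m}$. It is also $\sqrt t$-Lipschitz in $U$. So for $0\le l\le j$ and every sufficiently large constant $K$,
$$\mathbf P\Big(\|\Pi U\Pi\|_{(2^l)}>K2^{(l+j)/2}\sqrt{r/m}\Big)\le\exp(-cK^2r2^j).$$

For $y\in T_j$ and $y'\in T_{j+1}$, let $\Pi_{y,y'}$ project onto the sum of the ranges of $M_y^\dagger$ and $M_{y'}^\dagger$. Its rank is at most $2r$. Take a union bound over $j$, $l$, $y$ and $y'$, and use also the trivial estimate $\|\Pi U\Pi\|_{(2^l)}\le2^l$. With probability at least $3/4$,
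$$\|\Pi_{y,y'}U\Pi_{y,y'}\|_{(2^l)}\le C\,2^{(l+j)/2}w_{j-l}\qquad\text{for all }0\le l\le j,\ y\in T_j,\ y'\in T_{j+1}.\tag{7}$$

*Step 2: blocks of singular values.* Assume (7). Fix a unit vector $x$, and write $M=M_x$ and $Z=MUM^\dagger$. For $t=2^l$, let $Q_l$ be the projector on $B$ that removes the first $t-1$ left singular vectors of $M$. Then $\|Q_lM\|_\infty=\sigma_t(M)$.

The matrix $Z-Q_lZQ_l$ has rank at most $2t-2$, so $\sigma_{i+2t-2}(Z)\le\sigma_i(Q_lZQ_l)$ for all $i\ge1$. Hence
$$\sum_{i=2t-1}^{4t-2}\sigma_i(Z)\le\|Q_lZQ_l\|_{(2t)}\le2\|Q_lZQ_l\|_{(t)} .$$
As $t$ runs over the powers of 2, these ranges of $i$ partition the positive integers. Therefore
$$\|Z\|_1\le2\sum_{l\ge0}\|Q_lZQ_l\|_{(2^l)}.\tag{8}$$

*Step 3: chaining each block from its own scale.* Let $y_j$ be a $\nu$-nearest point to $x$ in $T_j$. Put $M_j=M_{y_j}$ and $d_j=\|M-M_j\|_\infty$. The sequence $d_j$ decreases to zero. Define
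$$\alpha_j=2^{j/2}d_j,\qquad\beta_l=2^{l/2}\big(\sigma_{2^l}(M)+d_l\big).$$
Both sequences have $\ell_2$-norm at most $C$. This follows from Lemma 4.4 and from $\sum_l2^l\sigma_{2^l}(M)^2\le2\|M\|_2^2\le2$.

For $j\ge l$ we have $\|Q_lM_j\|_\infty\le2^{-l/2}\beta_l$ and $\|M_{j+1}-M_j\|_\infty\le2d_j$. Now expand
$$Z=M_lUM_l^\dagger+\sum_{j\ge l}\Big[(M_{j+1}-M_j)UM_{j+1}^\dagger+M_jU(M_{j+1}-M_j)^\dagger\Big].$$
In the term of index $j$, we may replace $U$ by $\Pi_{y_j,y_{j+1}}U\Pi_{y_j,y_{j+1}}$. The same holds for the first term, with $j=l$. Thus (7) gives
$$\|Q_lZQ_l\|_{(2^l)}\le C\beta_l^2w_0+C\sum_{j\ge l}\beta_l\alpha_jw_{j-l}.$$
Sum over $l$, and apply Cauchy–Schwarz for each fixed value of $j-l$. By (8), we get $\|Z\|_1\le C\sum_iw_i\le\theta(m)$, uniformly in $x$.

*Step 4: the image of the identity.* Let $(x_i)$ be an orthonormal basis of $A$. For a unit vector $y\in B$,
$$\langle y|(\mathcal N_{W'}-\mathcal N_W)(I)|y\rangle=\operatorname{Tr}(UH_y),\qquad H_y=\sum_iM_{x_i}^\dagger|y\rangle\langle y|M_{x_i}.$$
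By (3), $\operatorname{Tr}H_y\le r$. Also $\langle v|H_y|v\rangle=\|W^\dagger(y\otimes\bar v)\|^2\le1$ for unit $v$. Hence $\|H_y\|_2\le\sqrt r$.

Theorem 4.2 and a $1/4$-net of at most $9^{2r}$ vectors $y$ now show that, with probability at least $3/4$,
$$\|(\mathcal N_{W'}-\mathcal N_W)(I)\|_\infty\le Cr/\sqrt m\le r\theta(m).$$
With positive probability, this event and (7) both occur. ∎

*Proof of Proposition 4.3.* Let $k\ge r$ be a power of 2. We have
$$\sum_{i\ge1}\theta(2^ik)\le C\sqrt{r/k}\,\log(2k/r),$$
and this is at most $\varepsilon/2$ for some $k\le Cr\varepsilon^{-2}\log^2(2/\varepsilon)$. Enlarge $E$ so that its dimension is a power of 2 and at least $k$. Then apply Lemma 4.5 repeatedly until the dimension is $k$.

To track the errors, suppose that the current operator $W$ has environment dimension $m$ and satisfies $\|W\|_\infty^2\le\lambda$ and $\mathcal N_W(I)\le\lambda rI$. By homogeneity, the next step makes an error of at most $\lambda\theta(m)$. It also preserves both inequalities, with $\lambda$ replaced by $\lambda(1+\theta(m))$. Starting from $\lambda=1$, the errors add up to at most
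$$\prod_{i\ge1}\big(1+\theta(2^ik)\big)-1\le e^{\varepsilon/2}-1\le\varepsilon .$$
Every step acts on the environment alone, so the final operator has the form $(I\otimes L)W$. ∎

### 4.2 Reduction of a general channel to this case

Let $V$ be a Stinespring isometry of $\mathcal N$. We turn the bounds on $a$ and $b$ into statements about $V$ in operator norm.

The first lemma is a robust relative of Flanders' theorem on linear spaces of matrices of bounded rank [Fl]. Like the classical argument, it perturbs around an extremal element.

**Lemma 4.6.** *Suppose that $a(\mathcal N\otimes\mathcal I_s,\delta)\le r$, and let $\gamma>\delta$. There are operators $0\le X\le I_B$ and $0\le Y\le I_E$ such that*
$$s\operatorname{Tr}X=\operatorname{Tr}Y\le\frac{\gamma r}{\gamma-\delta},\qquad V^\dagger\big[(I-X)\otimes(I-Y)\big]V\le\gamma I.$$
*In particular, there are projectors $P_B,P_E$ such that*
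$$s\operatorname{Tr}P_B\le4r,\qquad\operatorname{Tr}P_E\le4r,\qquad\|(P_B^\perp\otimes P_E^\perp)V\|_\infty^2\le8\delta .$$

*Proof.* First let $s=1$, and let $M_x$ be the matrix of $Vx$. The function
$$f(x)=\ln\det(I+M_xM_x^\dagger)-\gamma\|x\|^2$$
tends to $-\infty$ at infinity, so it attains its maximum at some $x\in A$. Put $M=M_x$, and define $X,Y$ by
$$I-X=(I+MM^\dagger)^{-1},\qquad I-Y^T=(I+M^\dagger M)^{-1}.$$
Stationarity along the ray through $x$ gives
$$\operatorname{Tr}X=\operatorname{Tr}Y=\sum_i\frac{\sigma_i(M)^2}{1+\sigma_i(M)^2}=\gamma\|x\|^2 .$$
By assumption, $\sum_{i>r}\sigma_i(M)^2\le\delta\|x\|^2$. Hence $\operatorname{Tr}X\le r+(\delta/\gamma)\operatorname{Tr}X$, which is the trace bound.

For any $y\in A$, the Laplacian of $z\mapsto f(x+zy)$, $z\in\mathbf C$, is nonpositive at $0$. Using the identity $I-M^\dagger(I+MM^\dagger)^{-1}M=(I+M^\dagger M)^{-1}$, we compute
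$$\partial_z\partial_{\bar z}f(x+zy)\big|_{z=0}=\operatorname{Tr}\big[M_y^\dagger(I-X)M_y(I-Y^T)\big]-\gamma\|y\|^2\le0 .$$
This is the required operator inequality.

For general $s$, apply this case to $V\otimes I_s$. Then take the normalized partial trace of the operator inequality over $\mathbf C^s$, which replaces $X$ by $\operatorname{Tr}_{\mathbf C^s}X/s$.

For the last statement, take $\gamma=2\delta$, and let $P_B,P_E$ be the spectral projectors of $X,Y$ for eigenvalues above $1/2$. Then $P_B^\perp\otimes P_E^\perp\le4(I-X)\otimes(I-Y)$, and the claim follows. ∎

The second lemma is a form of Pisier's description of the real interpolation functional between row and column spaces [Pi]. We give the short proof.

**Lemma 4.7.** *If $b(\mathcal N,\delta)\le r$, there is $W:A\to B\otimes E$ with $\|V-W\|_\infty^2\le\delta$ and $\mathcal N_W(I)\le rI$.*

*Proof.* For $X\ge0$ on $A$ and $Y\ge0$ on $B$, with $\operatorname{Tr}X+\operatorname{Tr}Y=1$, set
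$$F(W;X,Y)=\operatorname{Tr}\big[X\big((V-W)^\dagger(V-W)-\delta I\big)\big]+\operatorname{Tr}\big[Y\big(\mathcal N_W(I)-rI\big)\big].$$
This is convex in $W$ and affine in $(X,Y)$. By the minimax theorem, it suffices to find, for each $(X,Y)$, some $W$ with $\|W\|_2\le\|V\|_2$ and $F\le0$.

Let $x_i$ and $y_j$ be the eigenvalues of $X$ and $Y$. In the corresponding eigenbases, write $V=\sum_{i,j}(|j\rangle\otimes v_{ij})\langle i|$ with $v_{ij}\in E$. Form $W$ by keeping the terms with $y_j\le x_i$. Let $P_t$ and $Q_t$ be the spectral projectors of $X$ and $Y$ for eigenvalues above $t$. Then
$$\begin{aligned}F&=\sum_{i,j}\min(x_i,y_j)\|v_{ij}\|^2-\delta\operatorname{Tr}X-r\operatorname{Tr}Y\\&=\int_0^\infty\big[\operatorname{Tr}(Q_t\mathcal N(P_t))-\delta\operatorname{Tr}P_t-r\operatorname{Tr}Q_t\big]\,dt\le0 .\qquad∎\end{aligned}$$

**Proposition 4.8.** *Let $r,s\in\mathbf N$ and $0<\eta\le1/20$. Suppose that*

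1. *there is $W$ with $\|V-W\|_\infty\le\eta$ and $\mathcal N_W(I)\le rI$;*
2. *there are projectors $P_B,P_E$ with $s\operatorname{Tr}P_B\le r$, $\operatorname{Tr}P_E\le r$ and $\|(P_B^\perp\otimes P_E^\perp)V\|_\infty\le\eta$.*

*Then $\hat r_s(\mathcal N,36\eta)\le Cr\eta^{-2}\log^2(2/\eta)$.*

*Proof.* We use the elementary bound
$$\|(\mathcal N_Z-\mathcal N_{Z'})\otimes\mathcal I_s\|_{1\to1}\le(\|Z\|_\infty+\|Z'\|_\infty)\,\|Z-Z'\|_\infty.\tag{9}$$
Put $W_1=(I\otimes P_E)V$ and $W_2=(P_B\otimes P_E^\perp)W$. Then
$$V-W_1-W_2=(P_B^\perp\otimes P_E^\perp)V+(P_B\otimes P_E^\perp)(V-W)$$
has norm at most $2\eta$. The operators $W_1$ and $W_2$ use orthogonal subspaces of $E$, so $\mathcal N_{W_1+W_2}=\mathcal N_{W_1}+\mathcal N_{W_2}$. By (9), this sum approximates $\mathcal N$ with error at most $5\eta$. Its first term has Kraus rank at most $r$.

For the second term, we have $\|W_2\|_\infty\le2$ and $\mathcal N_{W_2}(I)\le P_B\mathcal N_W(I)P_B\le rI$. So $\frac12W_2\otimes I_s$ satisfies (3), with output space $P_BB\otimes\mathbf C^s$. Apply Proposition 4.3 to it with error $\eta$. The resulting map $L$ acts on the environment only, so
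$$\big\|(\mathcal N_{(I\otimes L)W_2}-\mathcal N_{W_2})\otimes\mathcal I_s\big\|_{1\to1}\le4\eta .$$
Thus $\mathcal N_{W_1}+\mathcal N_{(I\otimes L)W_2}$ has Kraus rank at most $Cr\eta^{-2}\log^2(2/\eta)$ and error at most $9\eta$. Write this map as $\mathcal N_Z$.

It remains to restore trace preservation, which we do as in [LW]. Taking traces shows that $\|Z^\dagger Z-I\|_\infty\le9\eta<1$. Hence $\widehat V=Z(Z^\dagger Z)^{-1/2}$ is an isometry with the same environment, and $\|\widehat V-Z\|_\infty\le9\eta$. By (9), replacing $Z$ by $\widehat V$ adds at most $27\eta$ to the error. ∎

### 4.3 The one-shot results

*Proof of Theorem 3.1.* Let $\widehat{\mathcal N}$ be a channel with Kraus rank $k$ and error at most $\varepsilon<2$. For a pure input $\psi$, the state $(\widehat{\mathcal N}\otimes\mathcal I_s)(\psi)$ has rank at most $k$. Its support carries weight at least $1-\varepsilon/2$ under $(\mathcal N\otimes\mathcal I_s)(\psi)$. Moreover $\widehat{\mathcal N}(I)\le kI$, so for all projectors $P,Q$,
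$$\operatorname{Tr}(Q\mathcal N(P))\le\tfrac\varepsilon2\operatorname{Tr}P+\operatorname{Tr}(Q\widehat{\mathcal N}(P))\le\tfrac\varepsilon2\operatorname{Tr}P+k\operatorname{Tr}Q .$$
Hence $\kappa_s(\mathcal N,\varepsilon/2)\le k$.

For the upper bound, put $\eta=\varepsilon/36$ and $\delta=\eta^2/8$. Lemmas 4.6 and 4.7 supply the hypotheses of Proposition 4.8, with $r=4\kappa_s(\mathcal N,\delta)$. ∎

*Proof of Proposition 3.3.* In both parts $A=\mathbf C^d\otimes\mathbf C^d$, and $\widehat{\mathcal N}$ is an $\varepsilon$-approximation of $\mathcal N$ with Kraus rank $k$.

(1) Let $B=\mathbf C^d$ and $\mathcal N(X)=(\operatorname{Tr}X)I/d$. Since $\mathcal N(I)=dI$, we have $\kappa\le d$. Put $\Delta=\widehat{\mathcal N}-\mathcal N$. For every unitary $U$, the operator $\Delta^*(U)$ has numerical radius at most $\varepsilon$. Hence $\|\Delta^*(U)\|_2^2\le4\varepsilon^2d^2$.

Let $\tau$ be the normalized Choi state of $\widehat{\mathcal N}$, which has rank $k$. Compute the Hilbert–Schmidt norm of the map $\Delta$ once from $\tau$, and once by summing over the $d^2$ Weyl unitaries $U$. This gives
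$$d^4\Big(\frac1k-\frac1{d^3}\Big)\le d^4\Big\|\tau-\frac I{d^3}\Big\|_2^2=\frac1d\sum_U\|\Delta^*(U)\|_2^2\le4\varepsilon^2d^3 .$$
Therefore $1/k\le4\varepsilon^2/d+1/d^3\le5\varepsilon^2/d$.

(2) Let $B$ have basis $|0\rangle,\dots,|d\rangle$. The channel $\mathcal N$ measures the first factor of $A$ and, on outcome $i\in\{1,\dots,d\}$, prepares
$$|\phi_i\rangle=\sqrt{1-2\varepsilon^2}\,|i\rangle+\sqrt2\,\varepsilon\,|0\rangle .$$
We have $|\phi_i\rangle\langle\phi_i|\le2|i\rangle\langle i|+4\varepsilon^2|0\rangle\langle0|$ and $|B|\le2d$. It follows that $\kappa(\mathcal N,4\varepsilon^2)\le2d$.

On each basis input $|i,j\rangle$, the $(i,0)$ entry of the output of $\mathcal N$ is at least $\varepsilon$. The same entry for $\widehat{\mathcal N}$ therefore has modulus at least $\varepsilon/2$. By positivity, the $(0,0)$ entry for $\widehat{\mathcal N}$ is at least $\varepsilon^2/4$. Summing over the $d^2$ inputs gives $k\ge\langle0|\widehat{\mathcal N}(I)|0\rangle\ge\varepsilon^2d^2/4$. ∎

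### 4.4 The asymptotic rate

We recall some standard facts on Schur–Weyl duality, see [FBB, Section 2]. Let $\Pi_\lambda$ be the isotypic projectors for the action of the symmetric group on the $n$-th tensor power of a fixed space. They are indexed by $\mathrm{poly}(n)$ Young diagrams $\lambda$, and they commute with all permutation-invariant operators. Let $H(\lambda)$ be the Shannon entropy of $\lambda/n$.

- **(a)** $\operatorname{Tr}\Pi_\lambda\le\mathrm{poly}(n)2^{nH(\lambda)}$. The irreducible representation $\lambda$ of the symmetric group has dimension at least $2^{nH(\lambda)}/\mathrm{poly}(n)$.
- **(b)** For each $\xi>0$ there is $\zeta>0$ such that $\operatorname{Tr}(\Pi_\lambda\rho^{\otimes n})\le\mathrm{poly}(n)2^{-\zeta n}$ for all $\rho,\lambda$ with $|H(\lambda)-S(\rho)|>\xi$.
- **(c)** If $T\ge0$ is permutation invariant, then $\|T\|_\infty\le\mathrm{poly}(n)\max_\rho\operatorname{Tr}(T\rho^{\otimes n})$.

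Fact (c) follows from the post-selection inequality [CKR]. That inequality bounds any permutation-invariant state by $\mathrm{poly}(n)$ times a mixture of tensor powers, and we apply it to the normalized top eigenprojector of $T$.

*Proof of Theorem 3.4.* Write $R=R_q(\mathcal N)$ and $V_n=V^{\otimes n}$, and fix $\xi>0$.

*Achievability.* We check the hypotheses of Proposition 4.8 for $\mathcal N^{\otimes n}$, with $r=\mathrm{poly}(n)2^{n(R+2\xi)}$, any fixed $\eta$, and $n$ large.

For hypothesis 2, define projectors on $B^{\otimes n}$ and $E^{\otimes n}$ respectively by
$$P_B=\sum_{H(\mu)\le R-q+\xi}\Pi_\mu,\qquad P_E=\sum_{H(\mu)\le R+\xi}\Pi_\mu .$$
The rank bounds follow from (a). By (2), every $\rho$ satisfies $S(\mathcal N(\rho))\le R-q$ or $S(\mathcal N^c(\rho))\le R$. In either case, (b) shows that $V_n^\dagger(P_B^\perp\otimes P_E^\perp)V_n$ has exponentially small expectation in $\rho^{\otimes n}$, uniformly in $\rho$. By (c), its norm tends to zero.

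For hypothesis 1, we use the universal conditional typicality construction of [FBB]. Let $\lambda$ and $\mu$ be diagrams for $A^{\otimes n}$ and $B^{\otimes n}$. Call the pair $(\lambda,\mu)$ good if $H(\lambda)-H(\mu)\le R+2\xi$, and set
$$W=\sum_{(\lambda,\mu)\text{ good}}(\Pi_\mu\otimes I)V_n\Pi_\lambda .$$
Since $\mathcal N^{\otimes n}(\Pi_\lambda)$ is permutation invariant,
$$\mathcal N_W(I)=\sum_{(\lambda,\mu)\text{ good}}\Pi_\mu\,\mathcal N^{\otimes n}(\Pi_\lambda)\,\Pi_\mu .$$
Each summand has trace at most $\operatorname{Tr}\Pi_\lambda$. Each of its nonzero eigenvalues has multiplicity at least the dimension of the representation $\mu$. By (a), $\mathcal N_W(I)\le\mathrm{poly}(n)2^{n(R+2\xi)}I$.

Now let $(\lambda,\mu)$ be a pair that is not good, and put $T=\Pi_\lambda V_n^\dagger(\Pi_\mu\otimes I)V_n\Pi_\lambda$. The operators $\Pi_\lambda$ and $V_n^\dagger(\Pi_\mu\otimes I)V_n$ commute, so $T$ is bounded above by each of them. Every $\rho$ satisfies $S(\rho)-S(\mathcal N(\rho))\le R$. Hence $|H(\lambda)-S(\rho)|>\xi$ or $|H(\mu)-S(\mathcal N(\rho))|>\xi$. By (b) and (c), $\|T\|_\infty$ is exponentially small. There are polynomially many pairs, so $\|V_n-W\|_\infty\to0$.

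Proposition 4.8 now gives $\limsup_n\frac1n\log\hat r_{s_n}(\mathcal N^{\otimes n},\varepsilon)\le R+2\xi$.

*Strong converse.* Let $k=\hat r_{s_n}(\mathcal N^{\otimes n},\varepsilon)$, $\delta=\varepsilon/2<1$ and $\gamma=(1+\delta)/2$. Fix a state $\rho$, and write $S_A,S_B,S_E$ for the entropies of $\rho$, $\mathcal N(\rho)$ and $\mathcal N^c(\rho)$. By typicality, every state $\omega$ satisfies
$$\omega^{\otimes n}\le2^{-n(S(\omega)-\xi)}I+\omega_n,\qquad\text{with }\omega_n\ge0\text{ and }\operatorname{Tr}\omega_n\to0.\tag{10}$$

By the lower bound in Theorem 3.1, Lemma 4.6 applies to $\mathcal N^{\otimes n}$ with $r=k$ and $s=s_n$. Let $X,Y$ be the operators it provides. Since $(I-X)\otimes(I-Y)\ge I-X\otimes I-I\otimes Y$, we get from (10)
$$\begin{aligned}1-\gamma&\le\operatorname{Tr}\big(X\mathcal N(\rho)^{\otimes n}\big)+\operatorname{Tr}\big(Y\mathcal N^c(\rho)^{\otimes n}\big)\\&\le\frac{\gamma k}{\gamma-\delta}\Big(2^{-n(S_B+q-\xi)}+2^{-n(S_E-\xi)}\Big)+o(1).\end{aligned}$$
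Therefore $\liminf_n\frac1n\log k\ge\min\{S_B+q,S_E\}-\xi$.

Finally, let $\widehat{\mathcal N}$ be an approximating channel of Kraus rank $k$. Let $Q$ be a typical projector of $\mathcal N(\rho)^{\otimes n}$, of rank at most $2^{n(S_B+\xi)}$. From (10) and $\widehat{\mathcal N}(I)\le kI$,
$$1-\delta-o(1)\le\operatorname{Tr}\big(Q\widehat{\mathcal N}(\rho^{\otimes n})\big)\le k\,2^{-n(S_A-S_B-2\xi)}+o(1).$$
Therefore $\liminf_n\frac1n\log k\ge S_A-S_B-2\xi$. Optimizing over $\rho$ and letting $\xi\to0$ completes the proof. ∎

## 5 Consequences and applications

### 5.1 The entropy difference conjecture

**Theorem 5.1.** *Every CPTP map satisfies*
$$R(\mathcal N)=\lim_{n\to\infty}\frac1nD(\mathcal N^{\otimes n}).$$
*For $d\ge3$, the Werner channel $\mathcal W(X)=\big((\operatorname{Tr}X)I-X^T\big)/(d-1)$ on $\mathbf C^d$ has*
$$D(\mathcal W)=\log(d-1)<\log d=R(\mathcal W).$$

*Proof.* As observed in [LW], the Araki–Lieb and Fannes inequalities give
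$$D(\mathcal N^{\otimes n})\le\log\hat r(\mathcal N^{\otimes n},\varepsilon)+\varepsilon n\log|B|+1 .$$
So the upper limit of $D(\mathcal N^{\otimes n})/n$ is at most $R(\mathcal N)$.

Conversely, the input $\rho^{\otimes n}$ gives $D(\mathcal N^{\otimes n})\ge n(S_A-S_B)$. By [SVW], the state $(V\rho V^\dagger)^{\otimes n}$ has a pure-state decomposition with average entanglement $n(\min\{S_B,S_E\}-o(1))$. Its members lie in the range of $V^{\otimes n}$, so some pure input has at least this output entropy. By Theorem 3.4, the lower limit is at least $R(\mathcal N)$.

The channel $\mathcal W$ is unital, so it never decreases entropy. Every pure input has output entropy $\log(d-1)$. Decomposing a general $\rho$ in its eigenbasis gives $S(\mathcal W(\rho))\le S(\rho)+\log(d-1)$. Hence $D(\mathcal W)=\log(d-1)$. At $\rho=I/d$ we have $S_B=\log d$ and $S_E=\log\binom d2\ge\log d$, so $R(\mathcal W)=\log d$. ∎

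Formula (2) is easy to evaluate for the usual families of channels.

- A Pauli channel on $\mathbf C^d$ with error distribution $p$ has $R_q=\min\{\log d+q,\,H(p)\}$. Indeed, it is unital, and $I/d$ maximizes both $S_B$ and $S_E$.
- A degradable channel has $S_B\ge S_E$ for all inputs. So $R_q=\max_\rho S(\mathcal N^c(\rho))$ for all $q$, and dropping the reference saves nothing.
- A classical channel $X\to Y$, viewed as a measure-and-prepare map, has $R=\max_{p_X}\max\{H(Y),\,H(X)-H(Y)\}$.

### 5.2 Implementation with few ancilla qubits

**Theorem 5.2.** *Let $\mathcal N$ be a channel from $n$ qubits to $n'$ qubits that maps the maximally mixed state to the maximally mixed state, and let $0<\varepsilon<1$. Then $\mathcal N$ can be $\varepsilon$-approximated in $(1\to1)$-norm by appending at most*
$$\max\{2n'-n,\,0\}+C\log(2/\varepsilon)$$
*qubits in the state $|0\rangle$, applying a unitary, and discarding all but $n'$ qubits.*

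*Proof.* Here $\mathcal N(I)=2^{n-n'}I$. By (1), an environment of $e\le\max\{n',n-n'\}+C\log(2/\varepsilon)$ qubits suffices. The Stinespring isometry extends to a unitary once $n'+e-n$ qubits are appended. ∎

In particular, when $n'\le n/2$ the number of ancilla qubits depends only on the error. An exact implementation can require $2n'$ ancilla qubits, and the bound of [LW] gives $n'+O(\log(n/\varepsilon))$ in this range. The threshold $n/2$ is sharp. Indeed, the channel with constant output $I/2^{n'}$ has $\hat r\ge2^{n'-1}$, so it needs at least $2n'-n-1$ ancilla qubits.

### 5.3 A semidefinite estimate

Let $\mathrm{sdp}(\mathcal N,\eta)$ be the least $r\ge1$ for which there exist $W$ and $X,Y\ge0$ with
$$\|V-W\|_\infty\le\eta,\qquad\operatorname{Tr}_EWW^\dagger\le rI,$$
$$VV^\dagger\le\eta^2I+X\otimes I+I\otimes Y,\qquad\operatorname{Tr}X\le r,\quad\operatorname{Tr}Y\le r .$$
Using Schur complements, this is a semidefinite program of size polynomial in $|A|$ and $|B|$.

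**Proposition 5.3.** *For every CPTP map $\mathcal N$ and $0<\eta\le1/40$,*
$$\mathrm{sdp}(\mathcal N,\eta)\le8\,\hat r(\mathcal N,\eta^2/8),\qquad\hat r(\mathcal N,72\eta)\le C\eta^{-4}\log^2(2/\eta)\,\mathrm{sdp}(\mathcal N,\eta).$$

*Proof.* For the first inequality, apply Lemmas 4.6 and 4.7 with $\delta=\eta^2/16$ and $r=\hat r(\mathcal N,2\delta)$. Writing $\Pi=P_B^\perp\otimes P_E^\perp$, we have
$$VV^\dagger\le2\Pi VV^\dagger\Pi+2\Pi^\perp\le\eta^2I+2P_B\otimes I+2I\otimes P_E .$$
So $X=2P_B$ and $Y=2P_E$ are feasible, with value at most $8r$.

For the second inequality, take a feasible point with value $r$. Let $P_B,P_E$ be the spectral projectors of $X,Y$ for eigenvalues above $\eta^2$. Their ranks are at most $r/\eta^2$, and $\|(P_B^\perp\otimes P_E^\perp)V\|_\infty^2\le3\eta^2$. Now apply Proposition 4.8 with $2\eta$ in place of $\eta$. ∎

## 6 Discussion

Up to the losses stated in Theorem 3.1, the approximate Kraus rank of a channel is the larger of the mixedness it creates and the mixedness it erases. For many copies this description becomes exact and single-letter. The rate $R$ is nevertheless not additive over different channels. On $\mathbf C^d$, the identity has rate $0$ and the fully randomizing channel has rate $\log d$, while their tensor product has rate $2\log d$. The identity factor plays the role of a reference system.

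Several questions remain open. We do not know whether the factor $\log^2(2/\varepsilon)$ in Theorem 3.1 is needed. It arises from the number of chaining scales that contribute to a single block of singular values in Lemma 4.5. It would also be interesting to find the error exponents and the second-order term in Theorem 3.4. Finally, our approximating channels are obtained by random projections, and we make no claim about their circuit size. Can the rate $R(\mathcal N)$ be attained by circuits of size polynomial in the number of copies?
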